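\documentclass[conference, draftcls, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bvec}[1]{\boldsymbol{#1}}
\newcommand{\Hb}{H_{\mathrm{b}}}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks[3]

\begin{document}
\title{Least Reliable Channels at a Fixed Shannon Capacity: The Binary and Low-Noise Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper asks which discrete memoryless channel with $n$ inputs and Shannon capacity $C$ has the smallest reliability function.
The competing channels need not be symmetric, and their optimal inputs need not be uniform.
If $n = 2$, or if $C \ge \ln n - 1/100$, we prove that a symmetric errors-and-erasures channel attains the minimum at each rate $0 < R < C$.
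This includes the rates below the critical rate, where the reliability function itself is unknown in general.
As an application, for $n \ge 1600$, the $n$-ary symmetric channel with error probability $\delta < 1 - 1/n$ is the least reliable channel of its capacity at all rates if and only if $\delta \le 1/n$.
The main tool is a weighted form of the extremal relation between the Shannon entropy and the $\ell_{1/2}$-norm.
Finally, we show that some restriction on $C$ is needed: for $n = 3$ and small $C$, an asymmetric channel is less reliable at low rates than every symmetric one.
\end{abstract}

\section{Introduction}

Channels of equal capacity can differ greatly in the speed at which the error probability of their best codes decays.
This speed is the reliability function $E(R, W)$.
It is natural to ask how much reliability is guaranteed by the capacity and the alphabet size alone, and which channel is the worst.

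Guill\'{e}n i F\`{a}bregas, Land, and Martinez \cite{fabregas} proved that the binary symmetric channel (BSC) minimizes Gallager's $E_{0}$ function among binary-input symmetric channels of a given capacity, and Alsan \cite{alsan} extended this comparison.
For $n$ inputs, Sakai and Iwata \cite{part1} found the extreme values of the $\ell_{\alpha}$-norm at a fixed Shannon entropy, generalizing the case $\alpha = 2$ of Harremo\"{e}s and Tops{\o}e \cite{topsoe}.
From these they derived tight bounds on $E_{0}$ under a uniform input \cite{part1, part2, part3}.

These results differ from the question above in two respects.
First, they fix the mutual information of the uniform input, which is smaller than the capacity for most channels.
Second, they compare bounds on $E(R, W)$, and below the critical rate these bounds are not tight in general.
For large $n$, algebraic-geometry codes even beat the expurgated bound on the $n$-ary symmetric channel \cite{ktv}.
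Recent comparisons through R\'{e}nyi capacities \cite{shariat} also reach $E(R, W)$ only above the critical rate.
For binary-input symmetric channels the second difficulty can be avoided, since each of them is more capable than the BSC of the same capacity \cite{geng, sasoglu}.
That argument is unavailable once the uniform input fails to achieve capacity.

In this study, we fix the Shannon capacity $C$ and minimize the reliability function itself.
Theorem \ref{th:main} identifies a minimizer at every rate, provided that $n = 2$ or $C \ge \ln n - 1/100$.
Corollary \ref{cor:nsc} shows that the BSC is the least reliable of all binary-input channels of its capacity.
It also gives the exact condition $\delta \le 1/n$ for the $n$-ary symmetric channel when $n \ge 1600$.
Theorem \ref{th:ternary} shows that the conclusion of Theorem \ref{th:main} is false for $n = 3$ and small $C$.

At low rates we must convert an unknown optimal code for the symmetric channel into a code for a channel that prefers a nonuniform input.
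We do this letter by letter.
The resulting code is nearly uniform in composition, so it gives up the advantage of the optimal input.
The weighted inequality of Lemma \ref{lem:weighted} shows that the asymmetry which creates this advantage also improves the Bhattacharyya parameters enough to make up for the loss.

\section{Preliminaries}

\subsection{Probability vectors, channels, and reliability functions}

Let $\mathcal{P}_{n}$ be the set of $n$-ary probability vectors, and let $\bvec{u}_{n}$ be the uniform one.
We write $H(\bvec{p}) = -\sum_{x} p_{x} \ln p_{x}$ and $\| \bvec{p} \|_{\alpha} = (\sum_{x} p_{x}^{\alpha})^{1/\alpha}$, and $\Hb$ is the binary entropy function.
Throughout,
\begin{align}
k = n - 1, \qquad 0 < \rho \le 1, \qquad \alpha = \frac{1}{1+\rho}, \qquad \beta = 1 - \alpha .
\end{align}

All channels are discrete and memoryless.
Let $P_{\mathrm{e}}(N, R, W)$ be the least average error probability on $W$ of a code of length $N$ with at least $e^{NR}$ words.
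We define
\begin{align}
E(R, W) & \triangleq \limsup_{N \to \infty} - \frac{1}{N} \ln P_{\mathrm{e}}(N, R, W), \\
E_{0}(\rho, P, W) & \triangleq - \ln \sum_{y} \Big( \sum_{x} P(x) W(y|x)^{\alpha} \Big)^{1/\alpha}, \\
Z_{W}(x, x') & \triangleq \sum_{y} \sqrt{ W(y|x) W(y|x') } .
\end{align}

\begin{definition}
For $0 < C < \ln n$, let $\mathcal{W}_{n}(C)$ be the class of channels of Shannon capacity $C$ that have a capacity-achieving input supported on at most $n$ letters.
We put $h \triangleq \ln n - C$.
\end{definition}

This class contains every channel of capacity $C$ with at most $n$ inputs, and also every one with at most $n$ outputs \cite[Sec. 4.5]{gallager}.
Deleting or duplicating inputs cannot increase $E(R, W)$.
Hence we assume that each $W \in \mathcal{W}_{n}(C)$ has exactly $n$ inputs.

We use the following classical facts.
\begin{itemize}
\item[(F1)] $E(R, W) \ge E_{0}(\rho, P, W) - \rho R$ for all $P$ and $\rho$.
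Equality holds if $W$ is symmetric in the sense of Gallager, $P = \bvec{u}_{n}$, and $R = \partial_{\rho} E_{0}(\rho, \bvec{u}_{n}, W)$ \cite[Ch. 5]{gallager}.
\item[(F2)] If all $Z_{W}(x, x')$ are positive, then $E(R, W)$ increases to $\max_{P} \sum_{x, x'} P(x) P(x') \ln (1/Z_{W}(x, x'))$ as $R \downarrow 0$ \cite{sgb}.
\item[(F3)] If $P$ achieves the capacity $C$ and $P(x) > 0$, then $- \sum_{y} W(y|x) \ln P_{X|Y}(x|y) = - \ln P(x) - C$ \cite[Thm. 4.5.1]{gallager}.
\item[(F4)] If $X \sim P$ and $P' \propto P^{\alpha}$, then $e^{-E_{0}(\rho, P', W)} = \mathbb{E} \| P_{X|Y}(\cdot|Y) \|_{\alpha} / \| P \|_{\alpha}$ \cite{arimoto}.
\end{itemize}

\subsection{The distribution $\bvec{v}^{\delta}$ and errors-and-erasures channels}

Let $\bvec{v}^{\delta} \triangleq (1-\delta, \delta/k, \dots, \delta/k) \in \mathcal{P}_{n}$, which is $\bvec{v}_{n}(\delta/k)$ in the notation of \cite{part1}.
Its entropy increases from $0$ to $\ln n$ on $0 \le \delta \le 1 - 1/n$.
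On this interval we define $g_{\alpha}$ by $g_{\alpha}(H(\bvec{v}^{\delta})) = \| \bvec{v}^{\delta} \|_{\alpha}$.
With $L \triangleq \ln (k(1-\delta)/\delta)$, direct calculation gives
\begin{align}
H(\bvec{v}^{\delta}) = \delta L - \ln (1-\delta) \ge \delta L,
\qquad
\frac{ g_{\alpha} }{ g_{\alpha}' } \big( H(\bvec{v}^{\delta}) \big) = \frac{ L }{ e^{\beta L} - 1 } + \delta L .
\label{eq:slope}
\end{align}

\begin{lemma}[Sakai and Iwata {\cite[Thm. 1]{part1}, \cite[Lemma 2]{part2}; see also \cite[Lemma 2]{part3}}]
\label{lem:si}
For $\alpha \in [1/2, 1)$ and $\bvec{p} \in \mathcal{P}_{n}$, we have $\| \bvec{p} \|_{\alpha} \le g_{\alpha}(H(\bvec{p}))$.
If $n = 2$, then $g_{\alpha}$ is strictly concave.
If $n \ge 3$, there is $\chi \in (0, \ln n)$ such that $g_{\alpha}$ is strictly concave on $[0, \chi]$ and strictly convex on $[\chi, \ln n]$.
\end{lemma}

Let $\psi_{\alpha}$ be the least concave majorant of $g_{\alpha}$.
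For $n = 2$ we have $\psi_{\alpha} = g_{\alpha}$, and we put $\hat{h}_{\alpha} = \ln 2$.

\begin{lemma}
\label{lem:tangent}
Let $n \ge 3$.
There is $\hat{h}_{\alpha} \in (0, \ln n)$, continuous in $\alpha \in [1/2, 1)$, such that $\psi_{\alpha} = g_{\alpha}$ on $[0, \hat{h}_{\alpha}]$.
On $(\hat{h}_{\alpha}, \ln n)$, the function $\psi_{\alpha}$ is the tangent of $g_{\alpha}$ at $\hat{h}_{\alpha}$ and exceeds $g_{\alpha}$.
Moreover, $\hat{h}_{\alpha} \ge H(\bvec{v}^{1/n})$, with equality for $\alpha = 1/2$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:tangent}]
Let $T(s) = g_{\alpha}(s) + g_{\alpha}'(s) (\ln n - s) - n^{\rho}$, so that $T'(s) = g_{\alpha}''(s) (\ln n - s)$.
By \eqref{eq:slope} and Lemma \ref{lem:si}, $T$ strictly decreases from $+\infty$ on $(0, \chi]$ and then strictly increases to $0$.
It therefore has a unique zero $\hat{h}_{\alpha}$ in $(0, \ln n)$, where it changes sign.
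This gives the description of $\psi_{\alpha}$ and the continuity of $\hat{h}_{\alpha}$.

Put $\phi(s) = \ln \cosh (\sqrt{s} \ln k)$ and $J = \phi(1/4) - \phi((1/2 - \beta)^{2})$.
Substituting $\delta = 1/n$ and $L = 2 \ln k$ into \eqref{eq:slope}, we get
\begin{align}
\frac{ T }{ g_{\alpha} } \big( H(\bvec{v}^{1/n}) \big)
= \frac{ n (1 + k^{2\beta}) }{ 2 (k + k^{2\beta}) } - \Big( \frac{ n }{ k^{\alpha} + k^{\beta} } \Big)^{1/\alpha}
= e^{\phi(\beta^{2}) + J} - e^{J/\alpha} .
\end{align}
This is nonnegative if and only if $\phi(\beta^{2})/\beta^{2} \ge J/(\alpha \beta)$.
The two sides are the slopes of the chords of $\phi$ over $[0, \beta^{2}]$ and $[(1/2-\beta)^{2}, 1/4]$.
The function $\phi$ is concave because $(\tanh s)/s$ decreases, so the inequality holds.
For $\beta = 1/2$ the two intervals coincide.
\end{IEEEproof}

\begin{definition}
The errors-and-erasures channel $S_{\delta, \omega}$ outputs an erasure symbol with probability $\omega$.
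Otherwise it outputs its input with probability $1 - \delta$ and each of the other $k$ letters with probability $\delta/k$.
Thus $S_{\delta, 0}$ is the $n$-ary symmetric channel.
Given $C$ and $\rho$, let $S^{\rho}$ be the channel $S_{\delta, \omega}$ with $\delta < 1 - 1/n$ determined by
\begin{align}
H(\bvec{v}^{\delta}) = \min \{ h, \hat{h}_{\alpha} \},
\qquad
(1 - \omega) H(\bvec{v}^{\delta}) + \omega \ln n = h .
\end{align}
\end{definition}

The channel $S^{\rho}$ is symmetric and has capacity $C$.
By (F4),
\begin{align}
e^{-E_{0}(\rho, \bvec{u}_{n}, S^{\rho})} = n^{-\rho} \psi_{\alpha}(h) .
\label{eq:E0S}
\end{align}
The channel $S^{1}$ has $\delta \le 1/n$, and $\delta = 1/n$ whenever $\omega > 0$.
We denote its critical rate by $R_{\mathrm{c}} \triangleq \partial_{\rho} E_{0}(\rho, \bvec{u}_{n}, S^{1}) |_{\rho = 1}$, and the Bhattacharyya parameter of two of its distinct inputs by $Z$.
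By \eqref{eq:E0S},
\begin{align}
1 + k Z = \psi_{1/2}(h) .
\label{eq:Z}
\end{align}

\section{Results}

Our standing assumption, up to and including Theorem \ref{th:main}, is that
\begin{align}
n = 2 \ \text{and} \ 0 < h < \ln 2,
\qquad \text{or} \qquad
n \ge 3 \ \text{and} \ 0 < h \le 1/100 .
\tag{A}
\label{eq:A}
\end{align}
In the second case, since $\Hb(0.0014) > 1/100$, the parameters of every $S^{\rho}$ satisfy
\begin{align}
\delta \le 0.0014, \qquad L \ge 6, \qquad \delta L \le 0.01, \qquad \omega \le 0.01 .
\label{eq:small}
\end{align}
Section \ref{sub:weighted} proves the weighted inequality, and Section \ref{sub:capacity} applies it to channels of a fixed capacity.
Section \ref{sub:codes} examines good codes for $S^{1}$.
Section \ref{sub:main} combines these results.

\subsection{A weighted bound on Shannon entropy and $\ell_{1/2}$-norm}
\label{sub:weighted}

Let $n \ge 3$, and let $\delta$ and $L$ be those of $S^{1}$.
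Put $z = e^{L/2}$, so that $z \ge k$ and $\delta/(1-\delta) = k/z^{2}$.
Define
\begin{align}
\theta = \frac{ z L }{ (z+k)(z-1) }, \qquad
\sigma = \frac{ \theta k }{ z } + \ln (1-\delta), \qquad
\kappa = \theta \sqrt{k}, \qquad
c = \frac{ \theta (k-1) }{ z+1 } .
\end{align}
By \eqref{eq:slope}, the tangent of $\psi_{1/2}$ at $h$ is $s \mapsto 1 + (\sigma + s)/\theta$.
Hence
\begin{align}
k Z = \frac{ \sigma + h }{ \theta },
\qquad \text{and} \qquad
\theta \| \bvec{p} \|_{1/2} \le \theta + \sigma + H(\bvec{p}) \quad \text{for all } \bvec{p} \in \mathcal{P}_{n} .
\label{eq:base}
\end{align}
For $\delta = 1/n$, this is the logarithmic Sobolev inequality of the complete graph \cite{dsc}.
Taking $\bvec{p}$ deterministic and uniform gives $\sigma \ge 0$ and $n \theta \le \theta + \sigma + \ln n$.

We need a few numerical bounds.
Since $\delta \le 1/z$, we have $\delta L^{2} \le \min \{ L/100, L^{2} e^{-L/2} \} \le 0.15$.
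Since $k \ge 2$, we have $\theta \le L/z$, so that $\kappa^{2} \le \delta L^{2}/(1-\delta)$ and $\theta k / z \le \delta L/(1-\delta)$.
Also $c z / k \le \kappa (k-1) k^{-3/2}$.
Therefore
\begin{align}
\kappa \le 0.39, \quad n \theta^{2} \le 0.23, \quad \theta \le 0.28, \quad
\sigma \le 0.011, \quad c \le \min \{ \theta, 0.011 \}, \quad c z / k \le 0.16 .
\label{eq:numbers}
\end{align}

The next lemma is the main tool of this study.
When all $t_{x}$ vanish, it is a dual form of \eqref{eq:base}, with equality at $\bvec{v}^{\delta}$.
It says that the letters can be given unequal weights at a cost of only second order.

\begin{lemma}
\label{lem:weighted}
Let $\sum_{x=1}^{n} t_{x} = 0$, $|t_{x}| \le 1/4$, and $v \triangleq \frac{1}{n} \sum_{x} t_{x}^{2} \le 0.003$.
Put
\begin{align}
\theta_{x} = \theta (1-v)(1+t_{x}), \qquad
\sigma_{x} = \sigma + c \, t_{x} + \frac{ t_{x}^{2} }{ 10 } + \frac{ v }{ 50 } .
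\end{align}
Then every $\bvec{p} \in \mathcal{P}_{n}$ satisfies
\begin{align}
\sum_{x=1}^{n} \frac{ \theta_{x} }{ \theta_{x} + \sigma_{x} - \ln p_{x} } \le 1 ,
\label{eq:weighted}
\end{align}
where a term with $p_{x} = 0$ is zero.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:weighted}]
Write $a_{x} = \theta_{x} + \sigma_{x}$, which is positive by \eqref{eq:numbers}, and $\ell_{x} = a_{x} - \ln p_{x}$.
For a set $T$ of letters, let $\Theta_{T} = \sum_{x \in T} \theta_{x}$, and let $\Theta = n \theta (1-v)$ be the full sum.
Let $\bvec{p}$ maximize the left side of \eqref{eq:weighted}, and suppose that the maximum exceeds $1$.

\emph{Step 1: the shape of the maximizer.}
The $x$th term has first derivative $\theta_{x}/(\ell_{x}^{2} p_{x})$, which tends to infinity as $p_{x} \to 0$.
Its second derivative has the sign of $2 - \ell_{x}$.
Hence all $p_{x}$ are positive, the first derivatives have a common value $\mu$, and at most one $\ell_{x}$ is below $2$.
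By the Cauchy--Schwarz inequality, $1 < \sum_{x} \sqrt{ \mu \theta_{x} p_{x} } \le \sqrt{ \mu \Theta }$.
Thus
\begin{align}
\ell_{x}^{2} e^{-\ell_{x}} < \ell_{x}^{2} p_{x} < \theta_{x} \Theta \le \tfrac{5}{4} n \theta^{2} < 16 e^{-4} .
\label{eq:dichotomy}
\end{align}
This excludes $1 \le \ell_{x} \le 4$.
So all letters have $\ell_{x} > 4$, except possibly one with $\ell_{x} < 1$.

\emph{Step 2: merging the small masses.}
Let $T$ be the set of letters with $\ell_{x} > 4$, and let $p_{T} = \sum_{x \in T} p_{x}$.
The function $y \mapsto -1/(2 \ln y)$ increases on $(0, 1)$ and is concave on $(0, e^{-2}]$.
We apply Jensen's inequality at the points $y_{x} = \sqrt{ p_{x} e^{-a_{x}} }$, and then the Cauchy--Schwarz inequality to $\sum_{x \in T} \theta_{x} y_{x}$.
This gives
\begin{align}
\sum_{x \in T} \frac{ \theta_{x} }{ \ell_{x} } \le \frac{ \Theta_{T} }{ \lambda_{T} - \ln p_{T} },
\qquad
\lambda_{T} \triangleq \ln \frac{ \Theta_{T}^{2} }{ \sum_{x \in T} \theta_{x}^{2} e^{-a_{x}} } ,
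\label{eq:merge}
\end{align}
whenever the denominator is positive, as it will be below.

Put $\gamma = \theta + c \le 0.3$.
Then $a_{x} \ge \theta + \sigma + \gamma t_{x} - v/2$.
For $|t| \le 1/4$, the second derivative of $(1+t)^{2} e^{-\gamma t}$ is at most $2 (1-\gamma) e^{-\gamma t} \le 2$, so this function is at most $1 + (2-\gamma) t + t^{2}$.
Consequently,
\begin{align}
\lambda_{T} \ge \theta + \sigma - \frac{v}{2} + \ln \frac{ \big( \sum_{x \in T} (1 + t_{x}) \big)^{2} }{ \sum_{x \in T} \big( 1 + (2-\gamma) t_{x} + t_{x}^{2} \big) } .
\label{eq:lambda}
\end{align}

Suppose that $T$ contains all letters.
Then $p_{x} < e^{-4}$ by \eqref{eq:dichotomy}, so $\ln n > 4$, and
\begin{align}
\lambda_{T} \ge \theta + \sigma + \ln n - \tfrac{3}{2} v \ge (1-v)(\theta + \sigma + \ln n) \ge \Theta .
\end{align}
By \eqref{eq:merge}, the maximum is at most $1$, a contradiction.

We may therefore assume that $\ell_{1} < 1$ and $T = \{ 2, \dots, n \}$.
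Write $t = t_{1}$.
We use $\ln (1 - t/k) \ge - t/k - t^{2}/k^{2}$, $\ln (1+s) \le s$, and $k \ge 2$ in \eqref{eq:lambda} to get
\begin{align}
\lambda_{T} \ge \theta + \sigma + \ln k - \frac{v}{2} - \frac{ \gamma t }{ k } - \frac{ 2 t^{2} }{ k^{2} } - \frac{ n v - t^{2} }{ k }
\ge \theta + \sigma + \ln k - \frac{ \gamma t }{ k } - 2 v .
\end{align}
Since $\Theta_{T} \le \theta (k - t)$ and $\theta - \gamma/k = c z / k$, it follows that
\begin{align}
\lambda_{T} - \Theta_{T} \ge \sigma_{1}' \triangleq \sigma' + \frac{ c z }{ k } t - 2 v,
\qquad \text{where} \quad
\sigma' \triangleq \sigma + \ln k - (k-1) \theta .
\label{eq:sigmaprime}
\end{align}

\emph{Step 3: a binary inequality.}
Let $r = 2 \sqrt{ s (1-s) }$ and $\kappa_{1} = \sqrt{ \theta_{1} \Theta_{T} }$.
Define
\begin{align}
\Phi_{0}(s) & = \Hb(s) + (1-s) \sigma + s \sigma' - \kappa r, \\
\Phi(s) & = \Hb(s) + (1-s) \sigma_{1} + s \sigma_{1}' - \kappa_{1} r .
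\end{align}
We claim that $\Phi \ge 0$ on $[0, 0.9]$.

The number $\Phi_{0}(s)$ is the slack in \eqref{eq:base} at $\bvec{p} = \bvec{v}^{s}$.
So $\Phi_{0} \ge 0$ on $[0, 1]$ and $\Phi_{0}(\delta) = \Phi_{0}'(\delta) = 0$.
In particular $(1 - 2\delta)(\sigma' - \sigma) = \Phi_{0}(1-\delta) \ge 0$, so $\sigma' \ge \sigma$.
Let $\Delta = (\sigma_{1}' - \sigma_{1}) - (\sigma' - \sigma)$.
Note that $\kappa_{1} = \kappa (1-v) \sqrt{ (1+t)(1 - t/k) }$ and $|(1+t)(1 - t/k) - 1| \le |t|$.
From \eqref{eq:numbers} we obtain
\begin{align}
\min \{ \sigma_{1}, \sigma_{1}' \} \ge -0.05, \quad
|\Delta| \le 0.19 |t| + 2.1 v \le 0.06, \quad
\kappa_{1} \le 0.44, \quad
|\kappa_{1} - \kappa| \le 0.39 \, (0.54 |t| + v) .
\end{align}

For $s < 1/2$, regard $s$ as a function of $r$, and put $m = 1 - 2s = \sqrt{1 - r^{2}}$.
Then
\begin{align}
\frac{ \mathrm{d} s }{ \mathrm{d} r } = \frac{ r }{ 2m }, \qquad
\frac{ \mathrm{d}^{2} s }{ \mathrm{d} r^{2} } = \frac{ 1 }{ 2 m^{3} }, \qquad
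\frac{ \mathrm{d}^{2} \Hb(s) }{ \mathrm{d} r^{2} } = \frac{ \artanh m - m }{ m^{3} } ,
\end{align}
and the last expression is positive and increasing in $m$.
If $0.1 \le s \le 0.9$, then $r \ge 0.6$, and convexity gives $\Hb(s) \ge r \, \Hb(0.1)/0.6 \ge 0.54 \, r$.
Hence $\Phi(s) \ge 0.1 \, r - 0.05 > 0$.

If $s \le 0.1$, then $m \ge 0.8$, and $\mathrm{d}^{2} \Phi / \mathrm{d} r^{2} \ge 0.58 - 0.03/0.512 > 1/2$.
On this range, therefore,
\begin{align}
\Phi(s) \ge \Phi(\delta) - \Big( \frac{ \mathrm{d} \Phi }{ \mathrm{d} r } \Big|_{s = \delta} \Big)^{2} .
\label{eq:strong}
\end{align}
At $s = \delta$ we have $r/(2m) \le 0.04$.
Subtracting the vanishing derivative of $\Phi_{0}$ gives
\begin{align}
\Big( \frac{ \mathrm{d} \Phi }{ \mathrm{d} r } \Big|_{s = \delta} \Big)^{2}
\le \big( 0.04 |\Delta| + |\kappa_{1} - \kappa| \big)^{2}
\le (0.22 |t| + 0.5 v)^{2} \le 0.097 t^{2} + 0.5 v^{2} .
\label{eq:derivative}
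\end{align}
At $s = \delta$ we also have $\kappa r = 2 \theta z \delta$.
The AM--GM inequality gives $\kappa_{1} - \kappa \le \kappa t (k-1)/(2k)$.
Subtracting $\Phi_{0}(\delta) = 0$, we find
\begin{align}
\Phi(\delta) \ge \Big[ (1-\delta) c + \frac{ \delta c z }{ k } - \frac{ \theta z \delta (k-1) }{ k } \Big] t + (1-\delta) \Big( \frac{ t^{2} }{ 10 } + \frac{ v }{ 50 } \Big) - 2 \delta v .
\end{align}
The bracket vanishes, because $1 - \delta = z^{2} \delta / k$ and $\theta (k-1) = c (z+1)$.
Thus $\Phi(\delta) \ge 0.099 t^{2} + 0.017 v$.
Together with \eqref{eq:strong} and \eqref{eq:derivative}, this proves the claim.

\emph{Step 4: conclusion.}
Since $\ell_{1} < 1$, we have $p_{1} > 1/e$, and so $\ell_{T} \triangleq \Theta_{T} + \sigma_{1}' - \ln (1 - p_{1}) \ge \Theta_{T}$.
By \eqref{eq:merge} and \eqref{eq:sigmaprime}, the maximum is at most $\Sigma \triangleq \theta_{1}/\ell_{1} + \Theta_{T}/\ell_{T}$.
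Choose $s$ and $\nu$ so that $\nu (1-s) = \theta_{1}/\ell_{1}^{2}$ and $\nu s = \Theta_{T}/\ell_{T}^{2}$.
By \eqref{eq:dichotomy},
\begin{align}
\frac{ s }{ 1-s } = \frac{ \Theta_{T} \, \ell_{1}^{2} }{ \theta_{1} \, \ell_{T}^{2} } < \frac{ \Theta }{ p_{1} \Theta_{T} } < 2 e < 9 .
\end{align}
Hence $\Phi(s) \ge 0$.
Combining this with $\Hb(s) \le - (1-s) \ln p_{1} - s \ln (1 - p_{1})$, we get
\begin{align}
\frac{ \Sigma^{2} }{ \nu } = \Big( \sqrt{ \theta_{1} (1-s) } + \sqrt{ \Theta_{T} \, s } \Big)^{2} \le (1-s) \ell_{1} + s \, \ell_{T} = \frac{ \Sigma }{ \nu } .
\end{align}
So $\Sigma \le 1$, a contradiction.
\end{IEEEproof}

\subsection{Bounds for channels with a fixed Shannon capacity}
\label{sub:capacity}

Inequality \eqref{eq:base} bounds the average Bhattacharyya parameter of a channel in terms of the arithmetic mean of the numbers $h_{x}$ below.
By (F3), the capacity controls only their exponential mean $h'$, which is smaller.
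Lemma \ref{lem:weighted} lets us pass from one mean to the other.

\begin{lemma}
\label{lem:rows}
Let $n \ge 3$, let $W$ have $n$ inputs, and let $p(\cdot|y) \in \mathcal{P}_{n}$ for each output $y$.
Suppose that
\begin{align}
h_{x} \triangleq - \sum_{y} W(y|x) \ln p(x|y) \le \frac{1}{4} \quad \text{for all } x,
\qquad
h' \triangleq - \ln \Big( \frac{1}{n} \sum_{x} e^{-h_{x}} \Big) \le \frac{1}{100} .
\end{align}
Then $\frac{1}{n} \sum_{x \neq x'} Z_{W}(x, x') \le (\sigma + h')/\theta$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rows}]
Let $\bar{h}$ be the arithmetic mean of the $h_{x}$.
Since $1 - e^{-s} \ge 0.88 s$ on $[0, 1/4]$, we have $\bar{h} \le 0.012$.
Thus $t_{x} = h_{x} - \bar{h}$ lies in $[-0.012, 1/4]$, and $v \le \bar{h}/4 \le 0.003$.
By Lemma \ref{lem:weighted} and the Cauchy--Schwarz inequality,
\begin{align}
\Big( \sum_{x} \sqrt{ W(y|x) } \Big)^{2} \le \sum_{x} W(y|x) \, \frac{ \theta_{x} + \sigma_{x} - \ln p(x|y) }{ \theta_{x} } .
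\end{align}
Summing over $y$ gives $\sum_{x \neq x'} Z_{W}(x, x') \le \sum_{x} (\sigma_{x} + h_{x})/\theta_{x}$.

Let $v' \ge 0.8 v$ be the mean of $t_{x}^{2}/(1+t_{x})$.
The means of $1/(1+t_{x})$ and $t_{x}/(1+t_{x})$ are $1 + v'$ and $-v'$, respectively.
Therefore
\begin{align}
\frac{ \theta (1-v) }{ n } \sum_{x \neq x'} Z_{W}(x, x')
\le \Big( \sigma + \bar{h} + \frac{v}{50} \Big) (1 + v') - (0.9 + c) v'
\le \sigma + \bar{h} - 0.68 v ,
\end{align}
where we used $\sigma + \bar{h} + v/50 \le 0.025$.
Finally, $\bar{h} - h' = \ln ( \frac{1}{n} \sum_{x} e^{-t_{x}} ) \le 0.51 v$.
So the right side is at most $\sigma + h' - 0.17 v \le (1-v)(\sigma + h')$.
\end{IEEEproof}

A channel may have inputs that its optimal distribution uses rarely or never.
We now replace them by copies of other inputs.

\begin{lemma}
\label{lem:map}
Let $n \ge 3$ and $W \in \mathcal{W}_{n}(C)$.
There is a random map $\pi$ from $\{ 1, \dots, n \}$ to the inputs of $W$ such that
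\begin{align}
\mathbb{E} \, Z_{W}(\pi(i), \pi(i')) \le Z \qquad \text{for all } i \neq i' .
\label{eq:map}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:map}]
Let $P$ achieve capacity, and put $h_{x} = - \ln P(x) - C$, which is $+\infty$ if $P(x) = 0$.
The mean of $e^{-h_{x}}$ is $e^{-h}$.
Call $x$ bad if $h_{x} > 1/4$ and good otherwise, and let $\tau n$ be the number of bad inputs.

Form an auxiliary channel by sending each bad input to a new output of its own.
Let $p(\cdot|y)$ be the posterior of $W$ under $P$ at the old outputs, and the corresponding point mass at each new output.
By (F3), the good inputs keep their values $h_{x}$, and the bad inputs now have the value $0$.
Since $1 - e^{-1/4} > 0.22$, the auxiliary channel has $1 \ge e^{-h'} \ge e^{-h} + 0.22 \tau$.
Hence $\tau < 1/22$ and $h' \le h - \ln (1 + 0.22 \tau) \le h - 0.217 \tau$.
Lemma \ref{lem:rows} yields
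\begin{align}
\frac{1}{n} \sum_{x \neq x' \ \mathrm{good}} Z_{W}(x, x') \le \frac{ \sigma + h - 0.217 \tau }{ \theta } .
\end{align}

Make a list of length $n$ from all the good inputs and second copies of a uniformly random set of $\tau n$ of them.
Let $\pi$ enumerate this list in uniformly random order.
The multiplicities of the good inputs have mean $(1-\tau)^{-1}$ and nonpositive covariances, and $(1-\tau)^{-2} \le 1 + 2.2 \tau$.
Therefore
\begin{align}
k \, \mathbb{E} \, Z_{W}(\pi(i), \pi(i'))
& \le 2 \tau + (1 + 2.2 \tau) \frac{ \sigma + h - 0.217 \tau }{ \theta } \\
& \le \frac{ \sigma + h }{ \theta } + \frac{ \tau }{ \theta } \big( 2 \theta + 2.2 (\sigma + h) - 0.217 \big) .
\end{align}
If $\tau > 0$, then $n \ge 23$ and $\theta \le 0.39/\sqrt{22} < 0.084$, so the last term is negative.
Now \eqref{eq:map} follows from \eqref{eq:base}.
\end{IEEEproof}

For high rates we are free to choose the input distribution, and a shorter argument suffices.

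\begin{lemma}
\label{lem:E0}
For $W \in \mathcal{W}_{n}(C)$ and $0 < \rho \le 1$, we have $\max_{P'} E_{0}(\rho, P', W) \ge E_{0}(\rho, \bvec{u}_{n}, S^{\rho})$.
If $n = 2$, then \eqref{eq:map} holds with $\pi$ the identity.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:E0}]
Let $P$ achieve capacity, let $P' \propto P^{\alpha}$, and put $d = \ln n - H(P)$, so that $H(X|Y) = h - d$.
By (F4), Lemma \ref{lem:si}, and Jensen's inequality, $e^{-E_{0}(\rho, P', W)} \le \psi_{\alpha}(h-d) / \| P \|_{\alpha}$.
By \eqref{eq:E0S}, it suffices to show that
\begin{align}
\frac{ \psi_{\alpha}(h-d) }{ \psi_{\alpha}(h) } \le \frac{ \| P \|_{\alpha} }{ n^{\rho} } .
\label{eq:ratio}
\end{align}

If $n = 2$, the right side is $\psi_{\alpha}(\ln 2 - d)/\psi_{\alpha}(\ln 2)$, and \eqref{eq:ratio} follows from the concavity of $\ln \psi_{\alpha}$.
For two inputs, $\max_{P'} E_{0}(1, P', W) = - \ln \frac{1 + Z_{W}(1,2)}{2}$, so the case $\rho = 1$ gives $Z_{W}(1, 2) \le Z$.

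If $n \ge 3$, the right side is at least $e^{-\rho d}$, because the R\'{e}nyi entropy of order $\alpha < 1$ is at least $H(P)$.
Since $\ln \psi_{\alpha}$ is concave, it suffices that $\psi_{\alpha}(h)/\psi_{\alpha}'(h) \le 1/\rho$.
With the parameters of $S^{\rho}$, Lemma \ref{lem:tangent}, \eqref{eq:slope}, and \eqref{eq:small} give
\begin{align}
\frac{ \psi_{\alpha}(h) }{ \psi_{\alpha}'(h) }
= \frac{ L }{ e^{\beta L} - 1 } + \delta L + h - H(\bvec{v}^{\delta})
\le \frac{1}{\beta} - \frac{ L }{ 2 + \beta L } + h
\le \frac{1}{\beta} - \frac{6}{5} + h < \frac{1}{\rho} .
\end{align}
Here we used $e^{s} - 1 \ge s + s^{2}/2$, $\beta \le 1/2$, and $1/\rho = 1/\beta - 1$.
\end{IEEEproof}

\subsection{Codes for $S^{1}$ below the critical rate}
\label{sub:codes}

Inequality \eqref{eq:map} transfers the union--Bhattacharyya bound of a code from $S^{1}$ to $W$.
We need this bound to have the right exponent for the best codes on $S^{1}$.
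For the BSC, the tightness of the union bound has been studied through distance distributions by Barg and McGregor \cite{barg} and by Burnashev \cite{burnashev}.
Here we use a change of measure and Han's inequality \cite{han}.

Write $f_{x}(y) = \sqrt{ S^{1}(y|x) }$, omitting the erasure symbol if $\omega = 0$.
For $A \in \mathcal{P}_{n}$, define
\begin{align}
F_{A} = \sum_{x} A_{x} f_{x}, \qquad
Q_{A}(x, y) = \frac{ A_{x} f_{x}(y) F_{A}(y) }{ \| F_{A} \|_{2}^{2} }, \qquad
D(A) = \mathbb{E}_{Q_{A}} \ln \frac{ Q_{A}(Y|X) }{ S^{1}(Y|X) } .
\end{align}
Differentiating $E_{0}$ at $\rho = 1$ gives $R_{\mathrm{c}} = \mathbb{E}_{Q_{A}} \ln ( f_{X}(Y)/F_{A}(Y) )$ for $A = \bvec{u}_{n}$.
Hence
\begin{align}
D_{*} \triangleq D(\bvec{u}_{n}) = E_{0}(1, \bvec{u}_{n}, S^{1}) - R_{\mathrm{c}} .
\label{eq:Dstar}
\end{align}

\begin{lemma}
\label{lem:tilt}
$D(A) \le D_{*}$ for every $A \in \mathcal{P}_{n}$.
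\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:tilt}]
Let $a = \sqrt{ (1-\omega)(1-\delta) }$, $b = \sqrt{ (1-\omega) \delta / k }$, and $z = a/b \ge k$.
Then $Z = \omega + 2ab + (k-1) b^{2} = 1 - (a-b)^{2}$.
Put $F = b + (a-b) s$ and $G = Z + (1-Z) s$.
Expanding the definition of $D(A)$, we obtain $\| F_{A} \|_{2}^{2} (D(A) - D_{*}) = \sum_{x} K(A_{x})$, where
\begin{align}
K(s) = F^{2} \ln F - F \big( s a \ln a + (1-s) b \ln b \big) - s G \ln G - D_{*} s G .
\end{align}
Since $K(1/n) = 0$, it suffices to prove that $K$ is concave on $[0, 1]$.
We compute
\begin{align}
\frac{ K''(s) }{ 1-Z } = 2 \ln \frac{F}{G} + \frac{Z}{G} - 2 \, \frac{ a \ln a - b \ln b }{ a - b } - 2 D_{*} .
\end{align}
We have $G - (a-b) F = Z - b(a-b) \ge Z/2$.
So the derivative of the right side is at least $\frac{ (a-b) Z }{ F G } - \frac{ (a-b)^{2} Z }{ G^{2} } \ge 0$.
Its maximum is thus its value at $s = 1$, which is
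\begin{align}
Z - \frac{ 2 \ln z }{ z - 1 } - 2 D_{*} .
\label{eq:last}
\end{align}

If $n = 2$, then $\omega = 0$ and $Z \le 2/z \le 2 \ln z / (z-1)$.
If $n \ge 3$, then $Z \le \omega + 3/z$ and $2 \ln z \ge 6$, so it suffices that $\omega \le 2 D_{*}$.
When $\omega > 0$, we have $z = k$, and hence $Q_{\bvec{u}_{n}}(x|x) \le 1/2$, whereas $S^{1}(x|x) \ge 0.98$.
Pinsker's inequality then gives $D_{*} > 0.4$.
In every case \eqref{eq:last} is nonpositive.
\end{IEEEproof}

For a code with $M \ge 2$ words and pairwise Hamming distances $d(m, m')$, put $U = \frac{1}{M} \sum_{m \neq m'} Z^{d(m, m')}$.

\begin{lemma}
\label{lem:union}
Fix $E' > D_{*}$.
For all large $N$, every code of length $N$ with maximal error probability at most $e^{-N E'}$ on $S^{1}$ satisfies $U \le N^{2} e^{N^{2/3}} e^{-N E'}$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:union}]
Suppose that the bound fails for arbitrarily large $N$, and put $\Lambda = e^{N^{2/3}}$.
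Let $\varphi_{m}(\bvec{y}) = \prod_{i} f_{x_{m,i}}(y_{i})$, where $x_{m,i}$ is the $i$th letter of word $m$, and let $F = \sum_{m} \varphi_{m}$.
Define the probability distribution
\begin{align}
Q(m, \bvec{y}) = \frac{ \varphi_{m}(\bvec{y}) \big( F(\bvec{y}) - \varphi_{m}(\bvec{y}) \big) }{ M U } .
\end{align}
Call $\bvec{y}$ crowded if $F(\bvec{y}) \ge N \max_{m} \varphi_{m}(\bvec{y})$.

We first show that $\bvec{y}$ is crowded with $Q$-probability $1 - o(1)$.
If $\bvec{y}$ is not crowded and $m^{*}$ attains the maximum, then
\begin{align}
\sum_{m \neq m'} \varphi_{m} \varphi_{m'}
\le 2 F (F - \varphi_{m^{*}})
\le 2 N \sum_{m \neq m^{*}} \Big( \Lambda \varphi_{m}^{2} + \varphi_{m} \varphi_{m^{*}} \bvec{1} \{ \varphi_{m^{*}} > \Lambda \varphi_{m} \} \Big) .
\end{align}
Maximum likelihood decoding minimizes the average error probability, so $\sum_{\bvec{y}} \sum_{m \neq m^{*}} \varphi_{m}^{2} \le M e^{-N E'}$.
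Under the product distribution $\varphi_{m} \varphi_{m'} / Z^{d(m, m')}$, the variable $\ln (\varphi_{m'}/\varphi_{m})$ is a sum of $N$ independent, symmetric, bounded terms.
By Hoeffding's inequality, it exceeds $\ln \Lambda$ with probability at most $e^{-c_{0} N^{1/3}}$, where $c_{0} > 0$ depends only on $S^{1}$.
Hence the $Q$-probability that $\bvec{y}$ is not crowded is at most
\begin{align}
2 N \Lambda e^{-N E'} / U + 2 N e^{-c_{0} N^{1/3}} = o(1) .
\end{align}

Let $\mathcal{D} = \mathbb{E}_{Q} \ln ( Q(\bvec{y}|m) / \varphi_{m}(\bvec{y})^{2} )$.
For crowded $\bvec{y}$, every $m$ has $Q(m|\bvec{y}) \le 1/(N-1)$.
So the decoder errs with probability $1 - o(1)$ under $Q$.
On the true channel it errs with probability at most $e^{-N E'}$, whatever the distribution of $m$.
Data processing gives
\begin{align}
\mathcal{D} \ge (1 - o(1)) N E' - \ln 2 .
\label{eq:lower}
\end{align}

Now let $\bvec{y}_{-i}$ be $\bvec{y}$ with its $i$th letter removed.
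Han's inequality $H(\bvec{y}|m) \ge \sum_{i} H(y_{i} | m, \bvec{y}_{-i})$ gives
\begin{align}
\mathcal{D} \le \sum_{i=1}^{N} \mathbb{E}_{Q} \ln \frac{ Q(y_{i} | m, \bvec{y}_{-i}) }{ S^{1}(y_{i} | x_{m,i}) } .
\label{eq:han}
\end{align}
Fix $i$ and $\bvec{y}_{-i}$.
Let $B_{m} \propto \prod_{j \neq i} f_{x_{m,j}}(y_{j})$ have sum $1$, and let $A_{x}$ be the sum of $B_{m}$ over the words with $x_{m,i} = x$.
Then, with $x = x_{m,i}$,
\begin{align}
Q(m, y_{i} | \bvec{y}_{-i}) \propto B_{m} f_{x}(y_{i}) \big( F_{A}(y_{i}) - B_{m} f_{x}(y_{i}) \big) .
\end{align}
All values of the $f_{x}$ are bounded away from zero.
If $\bvec{y}_{-i}$ has a crowded completion, it follows that $\max_{m} B_{m} = O(1/N)$.
The conditional distribution above is then within a factor $1 + O(1/N)$ of $B_{m} f_{x}(y_{i}) F_{A}(y_{i}) / \| F_{A} \|_{2}^{2}$.
So the $i$th term of \eqref{eq:han}, conditioned on such a $\bvec{y}_{-i}$, is $D(A) + O(1/N)$.
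The other values of $\bvec{y}_{-i}$ have probability $o(1)$, uniformly in $i$, and there the term is bounded above by a constant.
Lemma \ref{lem:tilt} now gives $\mathcal{D} \le N D_{*} + o(N)$, which contradicts \eqref{eq:lower}.
\end{IEEEproof}

\subsection{Applications to the reliability function}
\label{sub:main}

We can now prove the main result.

\begin{theorem}
\label{th:main}
Let $n = 2$ and $0 < C < \ln 2$, or let $n \ge 3$ and $\ln n - 1/100 \le C < \ln n$.
For every $R \in (0, C)$, there is $\rho \in (0, 1]$ such that
\begin{align}
\min_{W \in \mathcal{W}_{n}(C)} E(R, W) = E(R, S^{\rho}) .
\end{align}
For $R \le R_{\mathrm{c}}$, one can take $\rho = 1$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Each $S^{\rho}$ belongs to $\mathcal{W}_{n}(C)$, so we need only a lower bound on $E(R, W)$ for $W \in \mathcal{W}_{n}(C)$.

First let $R \ge R_{\mathrm{c}}$.
Put $R(\rho) = \partial_{s} E_{0}(s, \bvec{u}_{n}, S^{\rho}) |_{s = \rho}$.
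The derivative $\partial_{s} E_{0}(s, \bvec{u}_{n}, S_{\delta, \omega})$ is uniformly continuous in $(s, \delta, \omega) \in [0, 1]^{3}$ and equals the capacity at $s = 0$.
By Lemma \ref{lem:tangent}, $R(\rho)$ is therefore continuous, with $R(1) = R_{\mathrm{c}}$ and $R(0+) = C$.
Choose $\rho$ with $R(\rho) = R$.
Then (F1) and Lemma \ref{lem:E0} give
\begin{align}
E(R, W) \ge E_{0}(\rho, \bvec{u}_{n}, S^{\rho}) - \rho R = E(R, S^{\rho}) .
\end{align}

Next let $R < R_{\mathrm{c}}$.
By (F1) and \eqref{eq:Dstar}, $E(R, S^{1}) > D_{*}$.
Fix any $E'$ with $D_{*} < E' < E(R, S^{1})$.
For infinitely many $N$, the better half of an optimal code for $S^{1}$ has at least $e^{NR}/2$ words and maximal error probability at most $e^{-N E'}$.
By Lemma \ref{lem:union}, it has $U \le e^{-N E' + o(N)}$.
Deleting $\lceil (\ln 2)/R \rceil$ coordinates restores a rate of at least $R$ and multiplies $U$ by at most a constant.

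Apply to each coordinate $i$ an independent copy $\pi_{i}$ of the map in \eqref{eq:map}, which is provided by Lemma \ref{lem:map} for $n \ge 3$ and by Lemma \ref{lem:E0} for $n = 2$.
By the union--Bhattacharyya bound, the expected error probability of the resulting code on $W$ is at most
\begin{align}
\frac{1}{M} \sum_{m \neq m'} \prod_{i} \mathbb{E} \, Z_{W} \big( \pi_{i}(x_{m,i}), \pi_{i}(x_{m',i}) \big) \le U .
\end{align}
Some realization of the maps does at least as well, so $E(R, W) \ge E'$.
Letting $E'$ increase to $E(R, S^{1})$ completes the proof.
\end{IEEEproof}

When no $S^{\rho}$ has erasures, a single channel is the least reliable at all rates.

\begin{corollary}
\label{cor:nsc}
Let $0 < \delta < 1 - 1/n$, and let $C$ be the capacity of the $n$-ary symmetric channel $S_{\delta, 0}$.
\begin{itemize}
\item[(i)] If $n = 2$, or if $\delta \le 1/\max \{ n, 1600 \}$, then $E(R, W) \ge E(R, S_{\delta, 0})$ for all $W \in \mathcal{W}_{n}(C)$ and all $R \in (0, C)$.
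\item[(ii)] If $\delta > 1/n$, then $E(R, S^{1}) < E(R, S_{\delta, 0})$ for all small $R > 0$.
\end{itemize}
In particular, for $n \ge 1600$, the channel $S_{\delta, 0}$ is least reliable in $\mathcal{W}_{n}(C)$ at all rates if and only if $\delta \le 1/n$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:nsc}]
(i) If $\delta \le 1/m$ with $m = \max \{ n, 1600 \}$, then $h = H(\bvec{v}^{\delta}) \le (2 \ln m + 1)/m < 1/100$.
So \eqref{eq:A} holds in both cases.
We have $h \le \hat{h}_{\alpha}$ for every $\alpha$, trivially if $n = 2$ and by Lemma \ref{lem:tangent} otherwise.
Hence $S^{\rho} = S_{\delta, 0}$ for every $\rho$, and Theorem \ref{th:main} applies.

(ii) Here $n \ge 3$, and Lemma \ref{lem:tangent} gives $\psi_{1/2}(h) > g_{1/2}(h)$.
By \eqref{eq:Z}, $S^{1}$ has a strictly larger Bhattacharyya parameter than $S_{\delta, 0}$.
The assertion follows from (F2).
\end{IEEEproof}

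For $n = 2$, Theorem \ref{th:main} holds at every capacity.
We finally show that this is already false for $n = 3$.

\begin{theorem}
\label{th:ternary}
For every sufficiently small $C > 0$, there is a ternary-input channel $W$ of capacity $C$ with the following property.
If $W'$ is any ternary-input channel of capacity $C$ for which the uniform input is optimal, then $E(R, W) < E(R, W')$ for $0 < R \le C/2000$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:ternary}]
For $n = 3$, Lemma \ref{lem:tangent} and \eqref{eq:slope} show that the linear part of $\psi_{1/2}$ has slope $1/\ln 2$.
Hence $\psi_{1/2}(h) \le 3 - C/\ln 2$.
By (F1), (F4), and Lemma \ref{lem:si},
\begin{align}
E(R, W') \ge - \ln \Big( 1 - \frac{ C }{ 3 \ln 2 } \Big) - R \ge 0.4808 \, C - R .
\label{eq:ternary}
\end{align}

Let $W$ have four outputs.
The vectors $(W(y|1), W(y|2), W(y|3))$ of the first three are
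\begin{align}
\frac{ t }{ \eta^{2} } \big( (1+\eta)^{2}, (1-\eta)^{2}, 1 \big), \qquad
\frac{ t }{ \eta^{2} } \big( (1-\eta)^{2}, (1+\eta)^{2}, 1 \big), \qquad
\frac{ 3t }{ 25 } (1, 1, 36) ,
\end{align}
and the fourth output takes the remaining probability.
Under the input $(3/7, 3/7, 1/7)$, each output contributes a nonnegative amount to the mutual information.
The third contributes $\frac{18}{35} t \ln 6$.
The first two together contribute $t$ times a function of $\eta$ that tends to $24/7$ as $\eta \to 0$.
Since $\frac{24}{7} + \frac{18}{35} \ln 6 > 4.35$, we can fix $\eta$ so that the capacity satisfies $C \ge 4.34 \, t$ for all small $t$.
The capacity is continuous in $t$ and tends to $0$, so it takes every small positive value.

As $t \to 0$, we have $Z_{W}(1, 2) = 1 - 4t + O(t^{2})$ and $Z_{W}(1, 3) = Z_{W}(2, 3) = 1 - \frac{5}{2} t + O(t^{2})$.
By (F2),
\begin{align}
E(R, W) \le t \max_{P} \Big[ 8 P(1) P(2) + 5 P(3) \big( 1 - P(3) \big) \Big] + O(t^{2}) = \frac{25}{12} t + O(t^{2}) .
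\end{align}
For small $t$ this is at most $0.4802 \, C$.
Comparison with \eqref{eq:ternary} proves the theorem.
\end{IEEEproof}

\section{Conclusion}

In this study, we found channels of least reliability at a fixed Shannon capacity and at every rate, for $n = 2$ and for $C \ge \ln n - 1/100$.
The earlier $n$-ary results \cite{part1, part2, part3} compare $E_{0}$ functions under a uniform input.
Lemma \ref{lem:weighted} removes the assumption on the input while still allowing codes to be converted letter by letter.
For this reason, Theorem \ref{th:main} does not require the value of the reliability function.

The problem remains open for $n \ge 3$ and $C < \ln n - 1/100$.
In particular, for $3 \le n < 1600$ we have not shown in general that $\delta \le 1/n$ suffices in Corollary \ref{cor:nsc}.
The constants $1/100$ and $1600$ are not optimized.
Theorem \ref{th:ternary} shows that a solution for all capacities must involve asymmetric channels, at least for $n = 3$.

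\begin{thebibliography}{99}

\bibitem{fabregas}
A. Guill\'{e}n i F\`{a}bregas, I. Land, and A. Martinez,
``Extremes of error exponents,''
\emph{IEEE Trans. Inf. Theory}, vol. 59, no. 4, pp. 2201--2207, 2013.

\bibitem{alsan}
M. Alsan,
``Extremality for Gallager's reliability function $E_{0}$,''
\emph{IEEE Trans. Inf. Theory}, vol. 61, no. 8, pp. 4277--4292, 2015.

\bibitem{part1}
Y. Sakai and K. Iwata,
``Extremal relations between Shannon entropy and $\ell_{\alpha}$-norm,''
arXiv:1601.07678, 2016.

\bibitem{topsoe}
P. Harremo\"{e}s and F. Tops{\o}e,
``Inequalities between entropy and index of coincidence derived from information diagrams,''
\emph{IEEE Trans. Inf. Theory}, vol. 47, no. 7, pp. 2944--2960, 2001.

\bibitem{part2}
Y. Sakai and K. Iwata,
``Relations between conditional Shannon entropy and expectation of $\ell_{\alpha}$-norm,''
\emph{Proc. IEEE Int. Symp. Inf. Theory}, Barcelona, Spain, 2016.

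\bibitem{part3}
Y. Sakai and K. Iwata,
``Sharp bounds on Arimoto's conditional R\'{e}nyi entropies between two distinct orders,''
arXiv:1702.00014, 2017.

\bibitem{ktv}
G. L. Katsman, M. A. Tsfasman, and S. G. Vl\u{a}du\c{t},
``Spectra of linear codes and error probability of decoding,''
in \emph{Coding Theory and Algebraic Geometry}, Lecture Notes in Math., vol. 1518. Berlin: Springer, 1992.

\bibitem{shariat}
T. Shariat, M. Hoogsteder-Riera, and M. Tomamichel,
``Monotonicity of the R\'{e}nyi channel capacity under non-signaling assisted channel simulation,''
arXiv:2609.34213, 2026.

\bibitem{geng}
Y. Geng, C. Nair, S. Shamai, and Z. V. Wang,
``On broadcast channels with binary inputs and symmetric outputs,''
\emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.

\bibitem{sasoglu}
E. \c{S}a\c{s}o\u{g}lu,
``Polar coding theorems for discrete systems,''
Ph.D. dissertation, EPFL, Lausanne, 2011.

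\bibitem{gallager}
R. G. Gallager,
\emph{Information Theory and Reliable Communication.}
New York: Wiley, 1968.

\bibitem{sgb}
C. E. Shannon, R. G. Gallager, and E. R. Berlekamp,
``Lower bounds to error probability for coding on discrete memoryless channels, I and II,''
\emph{Inf. Control}, vol. 10, pp. 65--103 and 522--552, 1967.

\bibitem{arimoto}
S. Arimoto,
``Information measures and capacity of order $\alpha$ for discrete memoryless channels,''
in \emph{Topics in Information Theory}, Colloq. Math. Soc. J. Bolyai, vol. 16, pp. 41--52, 1977.

\bibitem{dsc}
P. Diaconis and L. Saloff-Coste,
``Logarithmic Sobolev inequalities for finite Markov chains,''
\emph{Ann. Appl. Probab.}, vol. 6, no. 3, pp. 695--750, 1996.

\bibitem{barg}
A. Barg and A. McGregor,
``Distance distribution of binary codes and the error probability of decoding,''
\emph{IEEE Trans. Inf. Theory}, vol. 51, no. 12, pp. 4237--4246, 2005.

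\bibitem{burnashev}
M. V. Burnashev,
``On reliability function of BSC: Expanding the region, where it is known exactly,''
arXiv:1603.04564, 2016.

\bibitem{han}
T. S. Han,
``Nonnegative entropy measures of multivariate symmetric correlations,''
\emph{Inf. Control}, vol. 36, no. 2, pp. 133--156, 1978.

\end{thebibliography}

\end{document}
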